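\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\runin}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\rt}{\operatorname{root}}
\newcommand{\leaves}{\operatorname{leaves}}
\newcommand{\greedy}{\textsc{BottomUpGreedy}}
\newcommand{\prob}{\textsc{MaxSubtreesBL}}

\title{A Short Proof of the Greedy Bound for Multicast\\
in Tree Networks with Heterogeneous Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
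A multicast request in a tree network occupies a subtree, and each vertex and edge has its own limit on the number of requests it can carry. The goal is to serve as many requests as possible. Emek, Kutten, Shalom and Zaks proved that the bottom-up greedy algorithm for this problem has approximation ratio exactly $M$, where $M\ge 1$ is the largest number of leaves of a request, not counting its root. Their proof turns an optimal solution into the greedy one through a sequence of feasible solutions, by an induction with three invariants and four cases.

We prove the same theorem by one counting argument, with no induction, intermediate solutions or duality. Each root-to-leaf path of a request served only by the greedy solution takes, from the remaining requests served only by the optimum, one that follows the path farthest down. If any of these requests were left over, the optimum would exceed the capacity that made the greedy algorithm reject it.
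\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

\runin{Motivation}
When a group of stations in a tree network communicates, it uses one unit of capacity at every vertex and edge of the subtree that connects the group. If the network cannot serve all the groups at once, one wants to admit as many as possible. A natural rule is to root the tree, go through the requests from the bottom up according to their highest vertices, and admit each request that still fits. This paper gives a short explanation of how well that rule performs.

\runin{Graph classes and subtree representations}
Suppose that all capacities equal $k$. The admissible sets of requests are then the $k$-colorable vertex sets of the intersection graph of the subtrees. This graph is chordal, and it is an interval graph if the network is a path. Much of the earlier work is phrased in these terms, although our proof needs no facts about these graph classes.

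\subsection{Related Work and Our Contribution}

\runin{Homogeneous capacities}
The bottom-up rule is optimal for $k=1$, where it is Gavril's algorithm for independent sets in chordal graphs~\cite{Gavril}. On interval graphs it is optimal for every $k$, as shown by Yannakakis and Gavril~\cite{YG} and by Carlisle and Lloyd~\cite{CL}. On chordal graphs it is a $2$-approximation for every $k$, by a result of Chakaravarthy and Roy~\cite{CR}.

\runin{Heterogeneous capacities}
If every request is a path from a vertex to one of its descendants, the rule is optimal for arbitrary capacities. This is an instance of the theorem of Hoffman, Kolen and Sakarovitch on greedy matrices~\cite{HKS}. For general paths and edge capacities, Garg, Vazirani and Yannakakis~\cite{GVY} proved a ratio of $2$. Their primal-dual analysis makes a second pass over the tree to build a multicut, and compares the capacity of this multicut with the number of admitted paths.

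Emek, Kutten, Shalom and Zaks~\cite{EKSZ} treated arbitrary subtrees, with capacities on both vertices and edges. Their main result \cite[Theorem~4]{EKSZ} is that the ratio is exactly $M$, the largest number of non-root leaves of a request.\footnote{The $M$-approximation also appears in the conference paper~\cite{EKSZ21}, of which we have seen only the abstract. Our numbering and comparisons refer to~\cite{EKSZ}.} We know of no other proof at this level of generality. Their upper bound rests on an exchange lemma \cite[Lemma~3]{EKSZ}, which constructs a feasible solution for every step of the algorithm and carries three further invariants through an induction with four cases. In the main case a request is inserted into the current solution. One then locates the lowest vertices and edges that have become overloaded, shows that each lies in a request not yet examined, and checks that deleting these requests removes every overload.

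\runin{Our contribution}
We give a new proof of this theorem, for arbitrary subtrees, capacities and multiplicities, and for every way of breaking ties. The upper bound consists of one observation on post-order traversals and the three-paragraph proof of Lemma~\ref{lem:count}. No outside result is used.

The simplification comes from the rule that assigns optimal requests to greedy ones. In~\cite{EKSZ} the assignment depends on where the current solution is overloaded. That solution must therefore be constructed, kept feasible, and kept in step with the algorithm. In our proof a root-to-leaf path just takes the available request that contains its longest prefix. This rule refers to neither loads nor capacities, and the paths may take their turns in any order, so there is no solution to maintain. Capacities enter once, at a single vertex or edge, in the final contradiction.

Two ingredients are shared with~\cite{EKSZ}: the allowance of one optimal request per root-to-leaf path, and the standard fact recorded in Observation~\ref{obs:order}. Charging an optimum to a greedy solution is a textbook technique, and letting agents choose in turn is the familiar serial dictatorship procedure. What we add is the longest-prefix preference and the argument that it leaves nothing uncharged. For the lower bound we use the star of~\cite{EKSZ}, with one vertex added so that ties play no role.

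\runin{Paper structure}
Section~\ref{sec:prelim} fixes notation and states the problem. Section~\ref{sec:main} recalls the algorithm, proves the theorem, and then shows that the same argument covers the other use made of the exchange lemma in~\cite{EKSZ}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\runin{Trees and subtrees}
Let $T$ be a finite tree rooted at an arbitrary vertex $r$. Following~\cite{EKSZ}, we call its vertices and edges \emph{objects}. For a subtree $S$, let $\rt(S)$ be the vertex of $S$ nearest to $r$. A \emph{leaf} of $S$ is a vertex of $S$ with no child in $S$, and $\leaves(S)$ is the number of leaves.

A \emph{branch} of $S$ is the path from $\rt(S)$ to a leaf of $S$. Thus $S$ has $\leaves(S)$ branches, and every object of $S$ lies on at least one of them. We read a branch downwards, as a sequence in which vertices and edges alternate. A \emph{prefix} is an initial segment of this sequence, possibly empty.

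\runin{Multisets and loads}
The requests form a finite non-empty multiset $\TT$ of subtrees of $T$. We treat copies of a subtree as distinct elements, and we also treat branches of distinct elements as distinct. For $U\subseteq\TT$ and an object $o$, let $\load(U,o)$ be the number of members of $U$ that contain $o$. Given a capacity $k_o\in\{0,1,2,\dots\}\cup\{\infty\}$ for each object, we call $U$ \emph{feasible} if $\load(U,o)\le k_o$ for all $o$.

\runin{Problem statement}
We keep the name given to the problem in~\cite{EKSZ}.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textsc{Maximum Subtrees with Bounded Load} (\prob)\\
\textbf{Input:} A tree $T$, a multiset $\TT$ of its subtrees, and capacities $\mathbf{k}=(k_o)$.\\
\textbf{Output:} A feasible $U\subseteq\TT$ with as many members as possible.
\end{minipage}}
\end{center}

Put $M=\max_{S\in\TT}\leaves(S)$, so that $M\ge1$. This is the parameter of~\cite{EKSZ}, except in the trivial case where every request is a single vertex. There their definition gives $0$ and ours gives $1$.

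\section{Maximum Number of Subtrees with Bounded Load}\label{sec:main}

Algorithm~\ref{alg:greedy} is the algorithm analyzed in~\cite{EKSZ}. Fix any execution of it. Let $\ALG$ be its output, which is feasible by construction, and let $\OPT$ be an optimal solution.

\begin{algorithm}[ht]
\caption{\greedy}\label{alg:greedy}
\begin{algorithmic}[1]
\State Sort $\TT$ by the position of $\rt(S)$ in a post-order of $T$, breaking ties arbitrarily.
\State $U\gets\emptyset$.
\For{each $S\in\TT$ in this order}
  \State If $U\cup\{S\}$ is feasible, \emph{accept} $S$ and add it to $U$. Otherwise \emph{reject} $S$.
\EndFor
\State \Return $U$.
\end{algorithmic}
\end{algorithm}

\begin{observation}\label{obs:order}
If $S$ is examined before $R$ and both contain an object $o$, then $R$ contains the whole path from $\rt(S)$ to $o$.
\end{observation}

\begin{proof}
Both roots lie on the path from $r$ to $o$, and the post-order ensures that $\rt(R)$ is not strictly below $\rt(S)$. So $\rt(S)$ lies on the path from $\rt(R)$ to $o$. Being connected, $R$ contains that path.
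\end{proof}

\begin{lemma}\label{lem:count}
$\abs{\OPT\setminus\ALG}\le M\,\abs{\ALG\setminus\OPT}$.
\end{lemma}

\begin{proof}
Put the members of $\OPT\setminus\ALG$ in a \emph{pool}. The members of $\ALG\setminus\OPT$ have at most $M\,\abs{\ALG\setminus\OPT}$ branches in total. Go through these branches in any order. Unless the pool is already empty, \emph{each branch takes out of the pool one subtree that contains as long a prefix of the branch as possible}. It suffices to show that the pool ends up empty.

Suppose that $R$ stays in the pool to the end. The algorithm rejected $R$, so some object $o$ of $R$ lies in $k_o$ subtrees accepted before $R$. Each such subtree $S$ \emph{supplies} a member of $\OPT$ containing $o$, as follows. If $S\in\OPT$, it supplies itself. Otherwise, choose a branch of $S$ through $o$, and let $S$ supply the subtree taken by this branch. That subtree contains $o$, because $R$ was also available and, by Observation~\ref{obs:order}, contains the prefix ending at $o$.

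The $k_o$ supplied subtrees are distinct, since accepted subtrees never enter the pool and nothing is taken twice. None of them is $R$, which is still in the pool. Hence $\load(\OPT,o)\ge k_o+1$, a contradiction.
\end{proof}

\begin{theorem}[Emek, Kutten, Shalom and Zaks~\cite{EKSZ}]\label{thm:main}
Every execution of \greedy{} on an instance of \prob{} satisfies $\abs{\OPT}\le M\,\abs{\ALG}$. For every $M\ge1$, the factor $M$ is attained.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count},
\[
\abs{\OPT}\le\abs{\OPT\cap\ALG}+M\,\abs{\ALG\setminus\OPT}\le M\,\abs{\ALG}.
\]

For the second statement, let $r$ have a single child $c$, and let $c$ have children $v_1,\dots,v_M$. Give the edges $cv_j$ capacity $1$ and all other objects capacity $M$. The requests are the star formed by the edges $cv_j$, and the $M$ paths from $r$ to $v_1,\dots,v_M$. The star has the lowest root, so it is examined first and accepted. All $M$ paths are then rejected, although together they are feasible.
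\end{proof}

The theorem also covers multiplicities given in binary, as in \cite[Theorem~5]{EKSZ}. The polynomial-time implementation described there accepts in one step as many copies of a subtree as fit. Its output is that of an execution of Algorithm~\ref{alg:greedy} in which the copies are examined consecutively.

The exchange lemma is used once more in~\cite{EKSZ}. The exact algorithm of their Theorem~6 needs the fact that a partial greedy solution consisting of one-leaf subtrees extends to an optimal solution. This is not needed for Theorem~\ref{thm:main}, but the pool gives it as well: the extension consists of the leftover subtrees.

\begin{proposition}\label{prop:extend}
Stop \greedy{} after any number of steps, and let $A$ be the set of subtrees accepted so far. There is a set $L\subseteq\OPT$ of subtrees not yet examined such that $A\cup L$ is feasible and
\[
\abs{A\cup L}\ge\abs{\OPT}-\sum_{S\in A}\bigl(\leaves(S)-1\bigr).
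\]
In particular, $A\cup L$ is optimal if every member of $A$ has one leaf.
\end{proposition}

\begin{proof}
Run the procedure of Lemma~\ref{lem:count} with $A$ in place of $\ALG$, and let $L$ be what remains in the pool. Each member of $\OPT\setminus L$ either lies in $A$ or was taken by a branch of a member of $A\setminus\OPT$. Thus $\abs{\OPT\setminus L}\le\sum_{S\in A}\leaves(S)$. Since $A$ and $L$ are disjoint, this is the stated inequality.

The proof of Lemma~\ref{lem:count} shows that no subtree rejected so far remains in the pool, so no member of $L$ has been examined. If an object $o$ lies in no member of $L$, then $\load(A\cup L,o)=\load(A,o)\le k_o$. If $o$ lies in some $R\in L$, then all members of $A$ containing $o$ precede $R$. As in that proof, they supply distinct members of $\OPT\setminus L$ containing $o$. Therefore $\load(A\cup L,o)\le\load(\OPT,o)\le k_o$.
\end{proof}

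\section{Conclusion and Open Problems}\label{sec:conc}

The bound $M$ for \greedy{} follows from a direct comparison of the greedy and optimal solutions, once every branch is allowed to take the request that follows it farthest. The same argument replaces the exchange lemma of~\cite{EKSZ} in both of its uses. The hardness results and the reduction to hierarchical $b$-matching in that paper are separate matters, which we have not revisited.

Our argument counts requests and gives no guarantee when they carry different profits, an extension proposed in~\cite{EKSZ}. For paths with edge capacities, Chekuri, Mydlarz and Shepherd~\cite{CMS} obtained a $4$-approximation for the weighted problem, and a recent preprint of Harb~\cite{Harb} improves the factor to $5/2$. Both round a linear program. It would be interesting to know whether a direct assignment like the one above can be used to analyze a combinatorial algorithm for weighted subtrees.

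\begin{thebibliography}{10}

\bibitem{CL}
M.~C. Carlisle and E.~L. Lloyd.
On the $k$-coloring of intervals.
\emph{Discrete Applied Mathematics}, 59(3):225--235, 1995.

\bibitem{CR}
V.~T. Chakaravarthy and S.~Roy.
Approximating maximum weight $K$-colorable subgraphs in chordal graphs.
\emph{Information Processing Letters}, 109(7):365--368, 2009.

\bibitem{CMS}
C.~Chekuri, M.~Mydlarz, and F.~B. Shepherd.
Multicommodity demand flow in a tree and packing integer programs.
\emph{ACM Transactions on Algorithms}, 3(3), Article 27, 2007.

\bibitem{EKSZ}
Y.~Emek, S.~Kutten, M.~Shalom, and S.~Zaks.
Multicast communications in tree networks with heterogeneous capacity constraints.
arXiv:1904.10215, 2019.

\bibitem{EKSZ21}
Y.~Emek, S.~Kutten, M.~Shalom, and S.~Zaks.
Multicast communications with varying bandwidth constraints.
In \emph{Proceedings of IEEE INFOCOM}, 2021.

\bibitem{GVY}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis.
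Primal-dual approximation algorithms for integral flow and multicut in trees.
\emph{Algorithmica}, 18(1):3--20, 1997.

\bibitem{Gavril}
F.~Gavril.
Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph.
\emph{SIAM Journal on Computing}, 1(2):180--187, 1972.

\bibitem{Harb}
E.~Harb.
Improved integrality gap for multicommodity flow on trees.
arXiv:2609.07949, 2026.

\bibitem{HKS}
A.~J. Hoffman, A.~W.~J. Kolen, and M.~Sakarovitch.
Totally-balanced and greedy matrices.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 6(4):721--730, 1985.

\bibitem{YG}
M.~Yannakakis and F.~Gavril.
The maximum $k$-colorable subgraph problem for chordal graphs.
\emph{Information Processing Letters}, 24(2):133--137, 1987.

\end{thebibliography}

\end{document}
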